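\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MIA}{\textsc{Multi-Item Auction}$_{m,\ell}$}

\begin{document}

\title{Privacy-Preserving Compression of Protocols:\\ Independent and Correlated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computing a function with perfect privacy can take exponentially more communication than merely computing it. Feigenbaum, Jaggard, and Schapira showed that approximate privacy is far cheaper for the second-price auction with uniformly distributed values. We study this phenomenon for arbitrary functions and find that it rests on the independence of the inputs.

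Suppose that $n$ honest-but-curious parties hold independent $k$-bit inputs with known distributions. We prove that every randomized broadcast protocol, of any length and for any function, can be replaced by one of length $\mathrm{poly}(n,k,1/\epsilon)$ in which each party's \emph{leakage} (the information it reveals beyond the output) grows by at most a factor of $O(n)$ and an additive $\epsilon$.

For two parties and deterministic protocols, we obtain tight tradeoffs. Under every product distribution, every privately computable function has a protocol of length $O(k^3)$ with average-case subjective privacy-approximation ratio $O(k/\log k)$; this matches the known lower bound for the second-price auction. Under an arbitrary distribution, a deterministic protocol can be shortened to polynomial length at the cost of $O(k/\log k)$ additional leakage. This is optimal: for every polynomial bound on length, there is a privately computable multi-item auction with correlated values for which even randomized protocols leak $\Omega(k/\log k)$.
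\end{abstract}

\section{Introduction}

Participants in an auction, and in joint computations generally, would like to disclose nothing that is not implied by the outcome. Kushilevitz~\cite{K92} characterized the two-party functions for which this is possible without cryptographic assumptions. He also found that it may require exponentially many messages. The second-price auction is an example: its perfectly private implementation raises the price one unit at a time~\cite{K92,BS}.

Feigenbaum, Jaggard, and Schapira~\cite{FJS} asked whether good, though imperfect, privacy is available at reasonable cost. They introduced privacy-approximation ratios (PARs) and showed that short protocols for the second-price auction and the millionaires problem have average-case subjective PAR linear in the input length, provided that the inputs are uniformly distributed. They left open what happens for other functions, other distributions, and more parties. Ada \emph{et al.}~\cite{ACC} then determined the tradeoff between length and average-case PAR for the second-price auction.

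These results exploit the order structure of particular functions. They leave open the possibility that some other function has a long protocol that reveals almost nothing, while all of its short protocols reveal almost everything. We show that, when the inputs are independent and privacy loss is measured by mutual information, no such function exists. We also determine how much can be lost in shortening a deterministic two-party protocol when the inputs are correlated.

\subsection{Our Approach}

Consider an ascending auction with two bidders, and speed it up by raising the price in large steps. When someone drops out, go back and repeat the last step in smaller increments. Unnecessary information is revealed only if \emph{both} values lie in the same step. Call this a collision. If the values are independent and the steps are quantiles of their distributions, then collisions are rare. If the values are correlated, collisions may occur at every scale.

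An arbitrary protocol has no price to raise. It may consist of an enormous number of noisy bits, each of which says very little and is safe to send only because of the bits before it. Even so, the same idea applies. We cut the protocol into phases, each of which ends as soon as an observer's beliefs about some input have moved slightly. A whole phase is then sampled at once: one party proposes its transcript, and the others accept or reject the proposal at random. A collision now means that two parties both have a strong influence on the same phase. By independence, its probability is of second order in the information revealed in the phase.

The difficulty is that rejected proposals are public, too, and they concern executions that never took place. We choose the acceptance probabilities so that whatever a proposal or a vote reveals can be charged, up to a second-order error, to \emph{unnecessary} information that the original protocol already reveals.

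\subsection{Our Findings}

Throughout, the parties follow the protocol, local computation is unrestricted, and protocols may depend on the input distribution. Each input has $k$ bits. The leakage of a party is the information about its input that the transcript gives to someone who knows the output and all other inputs.

Our main result (Theorem~\ref{thm:main}) concerns $n$ parties with independent inputs. Every randomized protocol can be replaced by one of length $\mathrm{poly}(n,k,1/\epsilon)$ in which a party whose leakage was $L$ has leakage at most $45nL+\epsilon$. For two parties the length is $\tilde O(k^4/\epsilon)$. Thus, for a fixed number of parties, unlimited communication improves on polynomial communication by at most a constant factor and an additive $\epsilon$. The function need not be privately computable, and the guarantee holds simultaneously for all side information that an adversary might have.

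For two parties and a deterministic original protocol, we prove sharper bounds (Theorem~\ref{thm:det}). Length $O(k^3/\epsilon^2)$ suffices to keep the increase in leakage below $2I(X_1;X_2)+\epsilon$, where $I(X_1;X_2)$ is the mutual information between the inputs. Length $r\ge 288k^3$ suffices to keep it to $O(k/\log r)$ under every distribution. If the function is privately computable and the inputs are independent, length $r$ also suffices for an average-case subjective PAR of $O(1+k/\log r)$. So the linear bound of~\cite{FJS} extends to all privately computable functions, and by the lower bound of~\cite{ACC} the second-price auction is a worst case among them.

Finally, we show that the bound $O(k/\log r)$ on leakage is tight, even against randomized protocols that may err (Theorem~\ref{thm:lower}). The hard problem is a second-price auction of $\Theta(k/\log r)$ items to two bidders with correlated values. The same problem shows that the subjective and objective PARs can behave very differently: under the uniform distribution, its best objective PAR at length $r$ is $2^{\Theta(k/\log r)}$. Table~\ref{tab} collects the two-party results.

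\subsection{Related Work}

\subsubsection{Privacy and Communication}

Our notion of leakage comes from Bar-Yehuda \emph{et al.}~\cite{BCKO} and Klauck~\cite{Kl}. The former give a function for which one additional bit of information reduces communication exponentially. Klauck reports that the single-item auction (his ``identified minimum'' problem) can be computed with polynomial communication and inverse-polynomial leakage. For independent inputs, this is a special case of Theorem~\ref{thm:det}(b). His definitions quantify over all distributions, however, and Lemma~\ref{lem:one} shows that classical protocols cannot achieve such a bound for all distributions.

Comi \emph{et al.}~\cite{CDSS} obtain constant average-case PAR, under nearly uniform distributions, for functions whose level sets are geometric rectangles. Their protocols may be exponentially long. The tradeoffs of Ada \emph{et al.}~\cite{ACC} are for the single-item auction.

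\subsubsection{Interactive Compression}

Barak \emph{et al.}~\cite{BBCR} showed how to shorten protocols that reveal little information. For independent inputs, Kol~\cite{Kol} and Sherstov~\cite{She} removed the dependence on the original length. Gao, Yao, and Zhou~\cite{GYZ} recently obtained nearly tight compression for general inputs, and they announce compression to $O(I+1)$ bits for independent inputs, where $I$ is the total information revealed. We take from this literature the idea of cutting a protocol into low-information phases and simulating each by rejection sampling.

These theorems control total information, which includes the entropy of the output. For an auction that entropy is $\Theta(k)$, so a simulation with $O(I)$ bits is free to reveal the bids. Our guarantee is relative to the leakage alone, which may be zero. Braverman and Schneider~\cite{BrS} preserve information cost to within an additive $\epsilon$, but with a number of rounds that is doubly exponential in $k$.

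\subsection{Paper Outline}

Section~\ref{sec:model} gives the model and the measures of privacy. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:det} treats deterministic protocols, and Section~\ref{sec:lower} proves the lower bounds. We close with open questions in Section~\ref{sec:disc}.

\section{Leakage and Privacy-Approximation Ratios}\label{sec:model}

\subsection{Communication Model}

There are $n\ge2$ parties, and party $i$ holds $x_i\in\{0,1\}^k$. A \emph{protocol} is a finite binary tree whose leaves are labeled by outputs. At each internal node, a designated party broadcasts a bit whose distribution depends only on the node and that party's input. The tree may be chosen by public coins from a finite set; these coins are part of the transcript. The \emph{length} is the maximum number of bits broadcast. A protocol is \emph{for} $f$ if it always outputs $f(x)$; where errors are allowed, we say so.

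We write $X\sim\mu$ for the inputs, $X_{-i}$ for all inputs but the $i$th, and $F=f(X)$. The name of a protocol also denotes its random transcript. Information is measured in nats, and $\log$ has base $2$. We write $\KL$ for relative entropy and $\TV$ for total-variation distance; Pinsker's inequality says that $\KL\ge2\TV^2$.

The probability of reaching a node is a product of $n$ factors, the $i$th of which depends only on $x_i$. Hence independent inputs remain independent given any partial transcript, and each bit changes only the speaker's posterior distribution.

\subsection{Measures of Privacy}

\begin{definition}[Leakage]
The \emph{leakage of party $i$} in $P$ is $L_i(P)=I(P;X_i\mid X_{-i},F)$. The \emph{objective leakage} is $L_\obj(P)=I(P;X\mid F)$.
\end{definition}

\begin{definition}[Perfect privacy~\cite{K92,FJS}]
A deterministic two-party protocol for $f$ is \emph{perfectly private} if its transcript is determined by $(x_1,f(x))$ and also by $(x_2,f(x))$. If there is such a protocol, $f$ is \emph{privately computable}. The protocol has \emph{perfect objective privacy} if its transcript is determined by $f(x)$.
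\end{definition}

For a deterministic two-party protocol $P$ for $f$, let $R^I(x)$ be the set of inputs with the same output as $x$, and let $R^P(x)$ be the set with the same transcript. Let $R_i^I(x)$ and $R_i^P(x)$ be the subsets in which only the $i$th input is allowed to differ from $x$.

\begin{definition}[Average-case PARs~\cite{FJS,ACC}]
Let
\[
\PAR_\obj(P)=\E\,\frac{\mu(R^I(X))}{\mu(R^P(X))},\qquad
\PAR_i(P)=\E\,\frac{\mu(R_i^I(X))}{\mu(R_i^P(X))}.
\]
The first is the \emph{objective PAR}. The \emph{subjective PAR} is $\max_i\PAR_i(P)$.
\end{definition}

We measure regions by probability, as in~\cite{ACC}. For the uniform distribution this agrees with the definition in~\cite{FJS}, which uses cardinality. Our subscript $i$ names the party being protected. Grouping inputs by transcript and applying Jensen's inequality gives the following.

\begin{obs}\label{obs:count}
$\PAR_\obj(P)$ is the expected number of transcripts that have positive probability given $F$, and $\PAR_i(P)$ is the expected number that have positive probability given $(X_{-i},F)$. Hence $L_\obj\le\ln\PAR_\obj$ and $L_i\le\ln\PAR_i$.
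\end{obs}

\section{Independent Inputs: Bounds on Leakage}\label{sec:main}

By \emph{side information} we mean a finitely valued random variable $W$, arbitrarily correlated with $X$, such that the protocol's coins are independent of $(X,W)$.

\begin{thm}[Privacy-preserving compression]\label{thm:main}
Let $\mu$ be a product distribution, let $P$ be a randomized $n$-party protocol for $f$, and let $0<\epsilon\le1$. There is a randomized protocol $Q$ for $f$, of length
$O\bigl(n^6k^3(n+k)\,\epsilon^{-1}\log^2(nk/\epsilon)\bigr)$,
such that, for every party $i$ and all side information $W$,
\[
I(Q;X_i\mid X_{-i},W)\le 45n\cdot I(P;X_i\mid X_{-i},W)+\epsilon .
\]
\end{thm}

\begin{cor}[Leakage of the compressed protocol]\label{cor:main}
Under $\mu$,
\[
L_i(Q)\le45nL_i(P)+\epsilon,\qquad L_\obj(Q)\le45nL_\obj(P)+n\epsilon .
\]
Under any distribution $\nu$ with $\nu\le K\mu$ pointwise, whether or not it is a product, the same $Q$ satisfies $L_i(Q)\le45nL_i(P)+K\epsilon$.
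\end{cor}

\begin{proof}
For the first bound, take $W=F$. For the second, the transcript of any protocol for $f$ determines $F$ and leaves the inputs independent, so
\[
L_\obj=\sum_iL_i+\Bigl(H(X\mid F)-\sum_iH(X_i\mid X_{-i},F)\Bigr).
\]
The term in parentheses does not depend on the protocol, and it is nonnegative by the chain rule. For the last bound, let $W=(0,F)$ with probability $\nu(X)/(K\mu(X))$ and $W=(1,X)$ otherwise. Each mutual information in the theorem is then $1/K$ times the corresponding leakage under $\nu$.
\end{proof}

The rest of this section proves the theorem. We may assume that $P$ has no public coins, because party $1$ can toss and broadcast them. Let $\eta\in(0,1/2]$ be a parameter, to be fixed at the end.

\subsection{Phases}

For $u\ge0$ and $w>0$, let $d(u,w)=u\ln(u/w)-u+w\ge0$, and let $d(0,0)=0$. The relative entropy of two probability vectors is the sum of $d$ over their coordinates. For a nonnegative random variable $U$, the value $w=\E U$ minimizes $\E\,d(U,w)$.

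We consider only nodes $v$ of $P$ whose probability $\pi(v)$ of being reached is positive. Let $\mu^v=\prod_j\mu_j^v$ be the posterior at $v$, and let $\E_v$ denote expectation over $(X,W)$ given that $v$ is reached.

We define \emph{checkpoints} recursively, starting with the root. From a non-leaf checkpoint $v$, follow each path to the first node $t$ that is a leaf or has
\[
\Delta_j(t):=\KL(\mu_j^t\,\|\,\mu_j^v)\ge\eta\quad\text{for some }j.
\]
These nodes $t$ are checkpoints, called the \emph{successors} of $v$. The passage from $v$ to a successor is a \emph{phase}. Below, sums over $v$ range over non-leaf checkpoints, and sums over $t$ range over the successors of $v$.

Put $q(t)=\pi(t)/\pi(v)$ and $a_j=a_j(t,x_j)=\mu_j^t(x_j)/\mu_j^v(x_j)$. For $x$ in the support of $\mu^v$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Pr[t\mid v,x]=q(t)\prod_ja_j,\qquad \sum_tq(t)\,a_j(t,x_j)=1 .
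\end{equation}
For fixed $t$, the $a_j$ are independent under $\mu^v$, with $\E_va_j=1$ and $\E_v\,d(a_j,1)=\Delta_j(t)$. By the chain rule,
\begin{equation}\label{eq:total}
\sum_v\pi(v)\sum_tq(t)\sum_j\Delta_j(t)=I(P;X)\le nk .
\end{equation}

Just before the last bit of a phase, all $n$ divergences are below $\eta$, and that bit changes only one of them. Hence $\Delta_j(t)\Delta_l(t)\le\eta(\Delta_j(t)+\Delta_l(t))$ for $j\ne l$. With $\xi(v)=\sum_tq(t)\sum_{j<l}\Delta_j(t)\Delta_l(t)$, we obtain
\begin{equation}\label{eq:xi}
\sum_v\pi(v)\,\xi(v)\le n^2k\eta .
\end{equation}
This is the sense in which collisions are rare.

\subsection{The Compressed Protocol}

A checkpoint may have arbitrarily many successors. The following observation lets a party name one of them with $k$ bits.

\begin{obs}\label{obs:menu}
For each $v$ and $j$, the distribution $q$ is a finite mixture of distributions $q'$, each supported on at most $2^k$ successors and satisfying $\sum_tq'(t)a_j(t,x_j)=1$ for every $x_j$ in the support of $\mu_j^v$.
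\end{obs}

\begin{proof}
Averaging these equations over $\mu_j^v$ gives $\sum_tq'(t)=1$. Their nonnegative solutions therefore form a polytope of distributions, which contains $q$ by~(\ref{eq:bayes}). There are at most $2^k$ equations, so each vertex has at most $2^k$ nonzero coordinates.
\end{proof}

Let $\theta=1+1/n$. For $s\ge0$, write $s^-=\min(s,\theta)$ and $s^+=s-s^-$, and define
\[
\phi(s)=\frac12\Bigl(s^++\frac{s^-}{n}\Bigr),\qquad \psi(s)=\frac{s^-}{\theta^2}.
\]
An \emph{attempt} at checkpoint $v$ proceeds as follows.
\begin{enumerate}
\item Public coins choose a uniformly random \emph{leader} $j$ and a component $q'$ of the mixture in Observation~\ref{obs:menu}.
\item The leader proposes a successor $t$, chosen with probability $q'(t)a_j$. It then confirms the proposal with probability $\phi(a_j)/a_j$ and withdraws it otherwise.
\item If the proposal is confirmed, each party $l\neq j$ accepts with probability $\psi(a_l)$ and rejects otherwise.
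\item If the proposal is confirmed and everyone accepts, the attempt \emph{succeeds}, and the parties move to $t$. Otherwise they stay at $v$.
\end{enumerate}

Protocol $Q$ begins with each party saying whether its input is in the support of its marginal. If all are, the parties make attempts, starting at the root, until they reach a leaf, and they output its label. If some input is outside the support, or if no leaf is reached in
\[
J=\lceil 60n^2k/\eta\rceil\cdot\lceil\log(1/\eta)\rceil
\]
attempts, everyone reveals their input, and the output is $f(x)$.

The length is at most $n+J(k+n)+nk$. A successful attempt has $a_j>0$ for all $j$, so $x$ stays in the support of the current posterior. Thus $Q$ reaches only leaves that $P$ can reach on $x$, and it is always correct.

\subsection{Comparison with an Exact Simulation}

On input $x$, an attempt succeeds with proposal $t$ with probability
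\[
\frac1n\sum_jq(t)\phi(a_j)\prod_{l\ne j}\psi(a_l)=\kappa\,q(t)\,\Phi,\qquad
\Phi=\prod_ja_j^-+\sum_ja_j^+\prod_{l\ne j}a_l^-,
\]
where $1/\kappa=2n\theta^{2(n-1)}\le15n$. Expanding $\prod_j(a_j^-+a_j^+)$ shows that
\begin{equation}\label{eq:missing}
0\le\prod_ja_j-\Phi\le\sum_{j<l}a_j^+a_l^+\prod_{h\ne j,l}a_h .
\end{equation}
Also $d(s,1)=\int_1^s\ln y\,dy\ge s^+\ln\theta\ge s^+/(n+1)$, so
\begin{equation}\label{eq:excess}
\E_v\,a_j^+\le(n+1)\Delta_j(t).
\end{equation}

For the analysis, we introduce an \emph{ideal process} that supplies the missing probability. It has no limit on the number of attempts. After a failed attempt, a referee who knows $x$ may \emph{intervene} and move the parties to a successor. The referee acts so that the overall probability that an attempt ends in an intervention to $t$ is $\kappa q(t)(\prod_ja_j-\Phi)$. This is possible because, by~(\ref{eq:bayes}), successes and interventions then have total probability $\kappa\le1$.

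In the ideal process, each attempt ends the phase with probability $\kappa$, whatever the input, and the successor then has exactly the distribution that it has in $P$. In particular, the expected number of attempts at $v$ on input $x$ is $\Pr[P\text{ reaches }v\mid x]/\kappa$. Couple $Q$ with the ideal process until the first intervention. Call a run \emph{good} if it reaches a leaf within $J$ attempts and without intervention.

\begin{lem}[Most runs are good]\label{lem:good}
A run is good except with probability at most $p=4n^4k\eta$.
\end{lem}

\begin{proof}
By (\ref{eq:missing}), independence, (\ref{eq:excess}), and (\ref{eq:xi}), the expected number of interventions is at most $(n+1)^2\sum_v\pi(v)\xi(v)\le3n^4k\eta$.

Every phase but the last has $\sum_j\Delta_j(t)\ge\eta$. By~(\ref{eq:total}), the expected number of phases is at most $nk/\eta+1$, so the expected number of attempts is at most $30n^2k/\eta$. Given the sequence of checkpoints occupied so far, the inputs have distribution $\mu^v$, where $v$ is the current checkpoint. The same bound therefore holds for the expected number of remaining attempts. Applying Markov's inequality $\lceil\log(1/\eta)\rceil$ times shows that more than $J$ attempts are needed with probability at most $\eta$.
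\end{proof}

\subsection{The Leakage of an Attempt}

Fix $i$ and $W$, and let $C=(X_{-i},W)$. For a checkpoint $v$ and a successor $t$, put
\[
\bar a_i=\E_v[a_i\mid C],\qquad B=\prod_{j\ne i}a_j .
\]
Both are functions of $C$. In $P$, the successor is $t$ with probability $q(t)Ba_i$ given $(X,W)$, and with probability $q(t)B\bar a_i$ given $C$. Hence, by the chain rule,
\begin{equation}\label{eq:lambda}
I(P;X_i\mid C)=\sum_v\pi(v)\lambda(v),\qquad
\lambda(v)=\sum_tq(t)\,\E_v\bigl[B\,d(a_i,\bar a_i)\bigr].
\end{equation}

Someone who knows only $C$ can imitate an attempt by using $\bar a_i$ in place of $a_i$. This is well defined, because $\sum_tq'(t)\bar a_i=1$ whenever $i$ is the leader. Let $c_v(X,W)$ be the relative entropy of the real attempt with respect to this imitation, counting its public coins and all of its messages. To bound it, we use an elementary inequality.

\begin{lem}\label{lem:contract}
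Let $g:[0,\infty)\to[0,\infty)$ be continuous, monotone, piecewise linear, and positive on $(0,\infty)$. Suppose that $|g'(s)|\le\Lambda$ and $s|g'(s)|\le\Gamma g(s)$ wherever $g'$ exists. Then $d(g(u),g(w))\le\Lambda\Gamma\,d(u,w)$.
\end{lem}

\begin{proof}
We have $d(u,w)=\int|u-s|\,ds/s$, where the integral is over the interval between $u$ and $w$. By a change of variables, $d(g(u),g(w))$ is the integral of $|g(u)-g(s)|\,|g'(s)|/g(s)$ over the same interval. This integrand is at most $\Lambda\Gamma|u-s|/s$.
\end{proof}

\begin{lem}[Charging an attempt to the original protocol]\label{lem:attempt}
$\E_v\,c_v\le3\lambda(v)+6n\,\xi(v)$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:contract} applies with the following constants:
\[
\begin{array}{c|cccc}
g(s)&\phi(s)&s-\phi(s)&\psi(s)&1-\psi(s)\\ \hline
\Lambda&1/2&1&\theta^{-2}&\theta^{-2}\\
\Gamma&n&1&1&n
\end{array}
\]
The attempt and its imitation differ only in the rules for party $i$'s messages.

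If $i$ leads, it proposes and confirms $t$ with probability $q'(t)\phi(a_i)$, and it proposes and withdraws $t$ with probability $q'(t)(a_i-\phi(a_i))$. Averaged over $q'$, the relative entropy of its message is at most $(n/2+1)\sum_tq(t)d(a_i,\bar a_i)$. This case has probability $1/n$, and $n/2+1\le n$.

Party $i$ is asked to vote on $t$ with probability $\frac1nq(t)\sum_{j\ne i}\phi(a_j)$. The relative entropy of its vote is at most $(n+1)\theta^{-2}d(a_i,\bar a_i)\le n\,d(a_i,\bar a_i)$. Therefore
\[
c_v\le\sum_tq(t)\,d(a_i,\bar a_i)\Bigl(1+\sum_{j\ne i}\phi(a_j)\Bigr).
\]
Because $(n-1)\theta\le n$, the factor in parentheses is at most
\[
\frac32+\frac12\sum_{j\ne i}a_j^+\le3B+S,\qquad\text{where }
S=\frac32\,\mathbf 1[B<1/2]+\frac12\sum_{j\ne i}a_j^+ .
\]
The term $3B$ contributes $3\lambda(v)$.

The term $S$ is a function of $X_{-i}$. The minimizing property of $\bar a_i$ and the independence of the inputs give
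\[
\E_v[S\,d(a_i,\bar a_i)]\le\E_v[S\,d(a_i,1)]=\Delta_i(t)\,\E_vS .
\]
Now $\E_v\,d(B,1)=\sum_{j\ne i}\Delta_j(t)$, and $d(B,1)>1/7$ when $B<1/2$. With~(\ref{eq:excess}), this gives
\[
\E_vS\le\Bigl(\frac{21}2+\frac{n+1}2\Bigr)\sum_{j\ne i}\Delta_j(t)\le6n\sum_{j\ne i}\Delta_j(t).
\]
Summing over $t$ with weights $q(t)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will choose $\eta$ so that $p\le1$. For $1\le h\le J$, let $M_h$ consist of the public coins and messages of attempt $h$ of the ideal process, and let $Z_h$ indicate an intervention in that attempt. If a leaf was reached or an intervention occurred before attempt $h$, set $M_h=\bot$ and $Z_h=0$ instead. Let $G_h=(M_h,Z_h)$ and $G=(G_1,\dots,G_J)$.

The record $G$ determines whether the run is good, and on good runs it determines the transcript of $Q$. By Lemma~\ref{lem:good}, $I(Q;X_i\mid C,G)\le pk$. The chain rule then gives
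\[
I(Q;X_i\mid C)\le\sum_hI(M_h;X_i\mid C,G_{<h})+H(Z_1,\dots,Z_J)+pk .
\]
At most one $Z_h$ is nonzero, and the probability that one is nonzero is at most $p$. The entropy term is therefore at most $p\ln(eJ/p)$.

The record $G_{<h}$ determines whether $M_h=\bot$ and, if not, the checkpoint $v$ of attempt $h$. A conditional mutual information is at most the expected relative entropy with respect to any distribution that depends only on the conditioning variables, and the imitation is such a distribution. So the sum over $h$ is at most the expected sum of $c_v(X,W)$ over all attempts of the ideal process. By Lemma~\ref{lem:attempt}, (\ref{eq:lambda}), and (\ref{eq:xi}), this is
\[
\frac1\kappa\sum_v\pi(v)\,\E_v\,c_v\le45n\,I(P;X_i\mid C)+90n^4k\eta .
\]
The additive terms total $O\bigl(n^4k\eta\,(k+\log(1/\eta))\bigr)$. Take $\eta=\gamma\epsilon/(n^4k^2\log(nk/\epsilon))$ for a small absolute constant $\gamma>0$. The additive terms are then at most $\epsilon$, and the length is as claimed. The construction of $Q$ did not depend on $i$ or $W$.
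\end{proof}

\section{Deterministic Protocols: Bounds on PARs}\label{sec:det}

From now on there are two parties. If the original protocol is deterministic, we can dispense with both the randomness and the multiplicative loss in Theorem~\ref{thm:main}. We can also handle correlated inputs and control the PARs, which are much more sensitive to rare events than leakage is.

\begin{thm}[Deterministic compression]\label{thm:det}
Let $P$ be a deterministic two-party protocol for $f$, let $\mu$ be any distribution, let $b\ge4$ be an integer, and put $D=2k/\log b$. There is a deterministic protocol $Q$ for $f$, of length at most $36kb$, with the following properties.
\begin{enumerate}
\item[(a)] Each PAR of $Q$ is at most $2^D$ times that of $P$, and each leakage of $Q$ exceeds that of $P$ by at most $D$.
\item[(b)] Each leakage of $Q$ exceeds that of $P$ by at most $2I(X_1;X_2)+12k/\sqrt b$.
\item[(c)] If $P$ is perfectly private, $\mu$ is a product distribution, and $b\ge8k^2$, then the subjective PAR of $Q$ is at most $2(1+D)$.
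\end{enumerate}
\end{thm}

\subsection{A Protocol as a Sequence of Auctions}

We use the heavy-path decomposition of trees~\cite{ST}, and we search each path in the manner of the bisection auctions studied in~\cite{FJS}. The additional ingredient, which is needed for (c), is a rule for deciding who answers first.

Delete unreachable nodes and forced bits from $P$, so that it has at most $4^k$ leaves. Let $w(v)$ be the number of leaves in the subtree of $v$. Protocol $Q$ follows the execution of $P$ in \emph{stages}.

A stage starts at a non-leaf node $v$. Let $v=v_1,\dots,v_T$ be the path to a leaf that always takes a child of largest $w$. For $j<T$, let $u_j$ be the other child of $v_j$, and let $u_T=v_T$. The \emph{exit time} $s_i$ of party $i$ is the least $j<T$ such that $i$ speaks at $v_j$ and would move to $u_j$; if there is none, $s_i=T$. The execution of $P$ passes through $u_s$, where $s=\min(s_1,s_2)$. The stage finds $s$ and moves to $u_s$. Since $w(u_s)\le w(v)/2$, there are at most $2k$ stages.

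Give each position $j$ three weights: $w(u_j)$ and, for $i=1,2$, the probability under the marginal $\mu_i$ that $x_i$ is consistent with $v$ and has exit time $j$. Every interval of positions can be split into at most $6b$ consecutive \emph{blocks}, each of which is a singleton or has at most a $1/b$ fraction of each of the interval's three weights. To see this, normalize each nonzero weight to have total $1$, add the weights, and repeatedly remove the longest prefix of combined weight at most $1/b$ (or one position, if that prefix is empty). Any two consecutive blocks then have combined weight more than $1/b$, out of a total of at most $3$.

Split $\{1,\dots,T\}$ in this way, and recursively split every non-singleton block. Call the non-singleton blocks \emph{wide}, and let $\mathrm{dep}(s)$ be the number of wide blocks that contain $s$. Then $w(u_s)\le b^{-\mathrm{dep}(s)}w(v)$, so in every execution
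\begin{equation}\label{eq:depth}
\sum_{\text{stages}}\mathrm{dep}(s)\le D .
\end{equation}

In each stage one party is \emph{exposed}; initially it is party $1$. To search an interval known to contain $s$, go through its blocks in increasing order. For each block, ask the exposed party whether its exit time is in the block. If it says no, ask the other party. The first ``yes'' identifies the block containing $s$. If that block is wide, search it in turn.

Say that party $i$ \emph{survives} the stage if $s_i>s$. If $s<T$, the only survivor is the party that does not speak at $v_s$; if $s=T$, there is none. The \emph{overlap} of the stage is the number of wide blocks that contain both $s$ and the survivor's exit time, or $0$ if there is no survivor. The exposed party is \emph{caught} if it survives with positive overlap. This is evident from the transcript. \emph{Whenever the exposed party is caught, the parties exchange roles for the next stage.} This completes the description of $Q$.

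By~(\ref{eq:depth}) there are at most $D+2k\le3k$ searches, each of at most $12b$ bits. This gives the length bound.

\subsection{Analysis}

Every question about a block preceding $s$ is answered ``no.'' For a block containing $s$, the exposed party's answer determines whether the other party is asked, and the other party can only say ``yes.'' This yields the following.

\begin{obs}\label{obs:stage}
The transcript of a stage is determined by $v$, $s$, the identity of the exposed party, and, if that party survives, the overlap.
\end{obs}

Let $N_i$ be the sum of the overlaps of the stages that party $i$ survives. It is a function of $x_i$ and the leaf of $P$.

\begin{lem}[Overlaps are rare for independent inputs]\label{lem:moment}
Under $\mu_1\times\mu_2$, we have $\E\,z^{N_i}\le(1-z/b)^{-2k}$ for $1\le z<b$.
\end{lem}

\begin{proof}
Take $i=2$ and fix $x_2$. Given that a stage starts at $v$, the earlier contributions to $N_2$ are fixed, and $X_1$ is distributed as $\mu_1$ restricted to the inputs consistent with $v$. The stage contributes $c\ge1$ to $N_2$ only if $s_1$ lies in the $c$th wide block containing $s_2$, which has probability at most $b^{-c}$. The conditional expectation of $z$ raised to the contribution is thus at most $\sum_{c\ge0}(z/b)^c$. There are at most $2k$ stages.
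\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By the chain rule, each leakage of $Q$ exceeds that of $P$ by at most $H(Q\mid P)$. By Observation~\ref{obs:stage} and induction on the stages, the transcript of $Q$ is determined by the leaf of $P$ and the sequence $c_1,\dots,c_{2k}$ of overlaps, padded with zeros.

(a) For a fixed leaf, there are at most $\prod(1+\mathrm{dep}(s))\le2^D$ such sequences, by~(\ref{eq:depth}). Hence $H(Q\mid P)\le D$, and Observation~\ref{obs:count} gives the bound on PARs.

(b) Let $z=\sqrt b$ and $\beta=-\ln(1-1/z)\le2/\sqrt b$. Comparing the distribution of the overlaps with the distribution $\prod_j(1-1/z)z^{-c_j}$ gives
\[
H(Q\mid P)\le\E_\mu[N_1+N_2]\ln z+2k\beta .
\]
We apply the variational inequality $\E_\mu g\le\KL(\mu\|\rho)+\ln\E_\rho e^g$ with $\rho=\mu_1\times\mu_2$ and $g=N_i\ln z$. By Lemma~\ref{lem:moment}, it gives $\E_\mu[N_i]\ln z\le I(X_1;X_2)+2k\beta$. Thus $H(Q\mid P)\le2I(X_1;X_2)+6k\beta$.

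(c) We bound $\PAR_1$; the argument for $\PAR_2$ is the same. Fix $x_2$ and the output. Since $P$ is perfectly private, this fixes the leaf of $P$ and hence $N_2$. By Observation~\ref{obs:stage}, the transcript of $Q$ is then determined by the set of pairs (stage, overlap) at which party $1$ is caught. By~(\ref{eq:depth}), there are at most $D$ possible pairs. The parties are caught alternately, and each catch of party $2$ adds at least $1$ to $N_2$. So the set has at most $N_2+1$ elements, and there are at most $(1+D)^{N_2+1}$ transcripts. Because $(1+D)/b\le1/(4k)$, Observation~\ref{obs:count} and Lemma~\ref{lem:moment} give
\[
\PAR_1(Q)\le(1+D)\Bigl(1-\frac1{4k}\Bigr)^{-2k}\le2(1+D).\qedhere
\]
\end{proof}

Taking $b=8k^2$, we obtain:

\begin{cor}[The subjective PAR of privately computable functions]
Under every product distribution, every privately computable function has a deterministic protocol of length at most $288k^3$ and subjective PAR $O(k/\log k)$.
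\end{cor}

\begin{rem}\label{rem:acc}
Ada \emph{et al.}~\cite{ACC} prove that every deterministic protocol of length $r$ for the two-bidder second-price auction has average-case objective PAR $\Omega(k/\log(r/k))$ under the uniform distribution. Each level set of that function lies in a single row or column, so $\PAR_\obj\le\PAR_1+\PAR_2$. Part (c) is therefore optimal up to a constant factor.
\end{rem}

\section{Multi-Item Auctions: Lower Bounds}\label{sec:lower}

\subsection{Problem Specification}

\begin{definition}[\MIA]\mbox{}\\
\underline{Input:} for each of two bidders and each of $m$ items, a value in $\{0,\dots,2^\ell-1\}$ (so $k=m\ell$).\\
\underline{Output:} for each item, the bidder with the higher value (bidder $1$ in case of a tie) and the other bidder's value, which is the price.
\end{definition}

Running an ascending auction for each item in turn gives perfect objective privacy. Short protocols do much worse.

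\begin{thm}[Lower bounds for short protocols]\label{thm:lower}
There are absolute constants $c,c'>0$ such that the following holds for all $m\ge1$, $r\ge2$, and $\ell\ge c'\log r$.
\begin{enumerate}
\item[(a)] There is a distribution $\mu$ under which every randomized protocol of length $r$ that solves \MIA\ with error at most $1/3$ on every input has $L_1+L_2=L_\obj\ge cm$.
\item[(b)] Every deterministic protocol of length $r$ for \MIA\ has subjective PAR at least $e^{cm/2}$ under $\mu$, and objective PAR at least $e^{cm}$ under the uniform distribution.
\end{enumerate}
\end{thm}

\subsection{A Single Item}

Let $N=2^\ell$, $h=\ell-1$, and $\top=N-1$. Define a random pair $p<p'$ of $h$-bit numbers as follows. Choose $j\in\{1,\dots,h\}$ uniformly. Give $p$ and $p'$ the same $j-1$ uniformly random leading bits, then a $0$ and a $1$, respectively, and then independent uniform bits. No value of $p$ has probability more than $4/N$.

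The input distribution $\mu_0$ first draws the winner and the price with the probabilities that they have under uniform inputs. The loser's value is the price. The winner's value is $\top$ with probability $1/2$; otherwise it is drawn from the distribution of $p'$ given that $p$ equals the price. (If the price is not a possible value of $p$, the winner's value is always $\top$.) Every outcome with price below $N/2$ has probability at least $1/(2N)$.

We show that a short protocol with little leakage would map the values to a few exit times in a way that usually preserves their order. Likelihood-ratio thresholds were used in a similar way by Maji, Prabhakaran, and Rosulek~\cite{MPR}. The impossibility of such a map is a form of the one-way lower bound for comparing two numbers~\cite{MNSW}, whose short proof we include.

\begin{lem}[Leakage for one item]\label{lem:one}
If $h\ge32\ln(2r+1)$, then every randomized protocol of length $r$ that solves the single-item auction with error at most $\delta=1/48$ on every input has $L_\obj\ge2^{-15}$ under $\mu_0$.
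\end{lem}

\begin{proof}
Let $P_{x,y}$ be the distribution of the execution on input $(x,y)$. Draw a reference execution from $P_{\top,\top}$, independently of $(p,p')$. For a node $v$ on it, put
\[
\alpha_x(v)=\frac{P_{x,\top}(v)}{P_{\top,\top}(v)},\qquad
\beta_y(v)=\frac{P_{\top,y}(v)}{P_{\top,\top}(v)} .
\]
Then $P_{x,y}(v)=P_{\top,\top}(v)\alpha_x(v)\beta_y(v)$. Let $s_1(x)$ be the first depth at which $\alpha_x\le1/2$, and let $s_2(y)$ be the first depth at which $\beta_y\le1/2$. If there is no such depth, use $r+1$. The function $u(x)=s_1(x)+s_2(x)$ takes at most $2r+1$ values.

Fix $p<p'$, and let $\tau_1=\TV(P_{\top,p},P_{p',p})$ and $\tau_2=\TV(P_{p,\top},P_{p,p'})$. We claim that
\begin{equation}\label{eq:order}
\Pr[s_1(p)\ge s_2(p')]\le3\delta+4\tau_2 .
\end{equation}
Each bit changes only one of the two ratios, so $s_1(p)=s_2(p')$ is possible only if both equal $r+1$. In that case the reference execution ends at a leaf with $\alpha_p>1/2$. Such leaves whose label is not $f(\top,\top)$ have total reference probability at most $\delta$. The others are errors on $(p,\top)$, so they have total reference probability at most $2\delta$.

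Next, let $V$ be the set of nodes at which $\beta_{p'}$ first drops to $1/2$ or less while $\alpha_p$ has not yet done so. No node of $V$ is an ancestor of another, and
\[
\tau_2\ge\sum_{v\in V}P_{\top,\top}(v)\,\alpha_p(v)\,(1-\beta_{p'}(v))\ge\tfrac14\Pr[s_2(p')<s_1(p)].
\]
This proves~(\ref{eq:order}). Symmetrically, $\Pr[s_2(p)\ge s_1(p')]\le3\delta+4\tau_1$. Averaging over the pair gives
\[
\Pr[u(p)<u(p')]\ge\tfrac78-4\,\E[\tau_1+\tau_2].
\]

Now fix the reference execution instead. Given $j$ and the common leading bits, $u(p)$ and $u(p')$ are independent. If $\sigma$ is the total-variation distance between their distributions, then $u(p)<u(p')$ with probability at most $1/2+\sigma$. For a uniform $h$-bit number $Y$, the chain rule and Pinsker's inequality give
\[
\ln(2r+1)\ge\sum_jI(u(Y);Y_j\mid Y_{<j})\ge\frac h2\,\E\sigma^2 .
\]
So $\E\sigma\le1/4$, and $\Pr[u(p)<u(p')]\le3/4$. It follows that $\E[\tau_1+\tau_2]\ge1/32$.

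Finally, condition on bidder $2$ winning at price $p$, and let $M$ be the conditional distribution of the transcript. By Pinsker's inequality and the triangle inequality, the information that the transcript reveals is
\[
\tfrac12\KL(P_{p,\top}\|M)+\tfrac12\E[\KL(P_{p,p'}\|M)\mid p]\ge\tfrac12\E[\tau_2^2\mid p].
\]
The same holds for bidder $1$ with $\tau_1$. Each of these outcomes has at least $1/8$ of the probability that its price has in the distribution of $p$. Hence
\[
L_\obj\ge\tfrac1{16}\E[\tau_1^2+\tau_2^2]\ge\tfrac1{32}\bigl(\E[\tau_1+\tau_2]\bigr)^2\ge2^{-15}.\qedhere
\]
\end{proof}

\subsection{Many Items}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\mu=\mu_0^m$, let $Q$ be the protocol, and let $X^{(j)}$ be the pair of values for item $j$. The outcome of an item fixes one of its two values, so all $2m$ values are independent given $F$. In particular, the bidders' inputs are independent given $F$ and remain so given the transcript. Thus $L_\obj=L_1+L_2$. Conditional independence of the items also gives
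\[
\sum_jI(Q;X^{(j)}\mid F)\le I(Q;X\mid F)=L_\obj(Q).
\]

Choose $j$ whose term is at most $L_\obj(Q)/m$, and solve a single-item auction as follows. Public coins draw the outcomes of all items other than $j$. Each bidder privately draws its values for those items given their outcomes. The bidders then run $Q$ with their real values in position $j$. This protocol has length $r$, error at most $1/3$ on every input, and objective leakage $I(Q;X^{(j)}\mid F)$ under $\mu_0$.

For an absolute constant $A$, taking the most frequent answer of $A$ independent runs reduces the error to $1/48$. The runs are independent given the input, so both length and leakage grow by a factor of at most $A$. If $c'$ is large enough, Lemma~\ref{lem:one} applies and gives $A\,L_\obj(Q)/m\ge2^{-15}$.

(b) The first bound follows from (a) and Observation~\ref{obs:count}. For the second, let $K(F)$ be the number of reachable leaves labeled $F$. The output has the same distribution under $\mu$ as under uniform inputs. The objective PAR under the uniform distribution is therefore
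\[
\E K(F)\ge e^{\E\ln K(F)}\ge e^{H_\mu(Q\mid F)}\ge e^{cm}.\qedhere
\]
\end{proof}

Given $k$ and $r$, take $\ell=\lceil c'\log r\rceil$ and $m=\lfloor k/\ell\rfloor$ in Theorem~\ref{thm:lower}, ignoring leftover input bits, and take $b=\lfloor r/(36k)\rfloor$ in Theorem~\ref{thm:det}. Together with Remark~\ref{rem:acc}, this yields Table~\ref{tab}.

\begin{table}[htp]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
&Independent inputs&Arbitrary inputs\\ \hline
Leakage&$O(k^{3/2}/\sqrt r)$&$\Theta(k/\log r)$\\ \hline
Subjective PAR&$\Theta(k/\log r)$&$2^{\Theta(k/\log r)}$\\ \hline
Objective PAR&$2^{\Theta(k/\log r)}$&$2^{\Theta(k/\log r)}$\\ \hline
\end{tabular}
\end{center}
\caption{The best privacy achievable at length $r$, in the worst case over distributions and over two-party functions computable with perfect objective privacy. Here $288k^3\le r\le2^{k/c'}$. The lower bound on subjective PAR for independent inputs is from~\cite{ACC}.}\label{tab}
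\end{table}

\section{Discussion and Future Directions}\label{sec:disc}

\subsection{Comparing the Measures}

Feigenbaum, Jaggard, and Schapira~\cite{FJS} conjectured that their linear bounds for two specific problems hold under every distribution. For short protocols and the class of all privately computable functions, Table~\ref{tab} shows that the corresponding bound on subjective PAR holds for every product distribution and fails for correlated ones.

The table also shows that the objective PAR can be $2^{\Theta(k/\log k)}$ for every protocol of a given polynomial length, even though such a protocol can have leakage $o(1)$. The proof of Theorem~\ref{thm:lower}(b) explains why. The objective PAR counts the transcripts for each output, however unlikely they are. It is therefore at least exponential in the leakage under \emph{every} prior that gives the output the same distribution as uniform inputs do, including highly correlated priors.

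\subsection{Open Questions}

\begin{itemize}
\item Can the factor $45n$ in Theorem~\ref{thm:main} be made independent of $n$? For two parties, can it be reduced to $1+\epsilon$? We have no lower bound on this factor.
\item Theorem~\ref{thm:det} requires a deterministic original protocol. For correlated inputs, can every randomized protocol with leakage $L$ be replaced by a polynomial-length protocol with leakage $O(L+k/\log k)$?
\item Our constructions use the whole tree of the original protocol. For which functions can they be made computationally efficient?
\item We have assumed that the parties follow the protocol. When can a mechanism be compressed while preserving both its privacy and its incentive properties?
\end{itemize}

\end{document}
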